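# TOTAL CURVATURE OF THE PATH OF ANALYTIC CENTERS FOR QUADRATICALLY CONSTRAINED CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path of analytic centers is studied for a concave quadratic objective and $m$ convex quadratic constraints in $n$ variables. For $m\le n$, the number of times the path can cross a hyperplane is $(n/m)^m$, up to a factor exponential in $m$ alone. For fixed $m$, its worst-case total curvature is $\Theta(n^m)$. For fixed $n\ge2$, the worst-case total curvature is $O(m^n)$, and it is $\Omega(m^{n-1})$ already for linear programs in which redundant inequalities are allowed. A further example concerns long steps. For fixed even $m$, a method that stays in a neighborhood of fixed width and moves along polynomial arcs of bounded degree can need $\Omega(n^{m/2})$ steps to reach an accuracy $\varepsilon$ with $\ln(1/\varepsilon)=\Theta(n^{m/2})$. This matches the iteration bound of the method of analytic centers up to a factor depending only on $m$, the width, and the degree.

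**Key words.** analytic center, quadratic constraints, central path, total curvature, lower bounds

**AMS subject classifications.** 90C20, 90C51

## 1. Introduction.

The object of this paper is the path of centers of the program

$$
\text{(QCQP)}:\quad \text{maximize } q(x)\quad\text{subject to}\quad x\in P\equiv\{x\in\mathbb R^n\mid s_i(x)\ge0,\ i=1,\dots,m\},
\tag{1.1.1}
$$

where $q,s_1,\dots,s_m$ are concave polynomials of degree at most two. We call the program *admissible* if $P$ is bounded and all $s_i$ are positive at some point.

Mehrotra and Sun [9] showed that, from a suitable starting point, partial Newton steps follow this path to accuracy $\varepsilon$ in $O(\sqrt m\ln(1/\varepsilon))$ iterations. Their count does not involve $n$, so it is most attractive when there are few constraints and many variables. This case has no linear counterpart, since a polytope requires $m>n$. One might hope that a few constraints can bend the path only a few times, so that long steps would do much better than short ones. For linear programs a statement of this kind is true: $2^{O(m)}$ path-following steps suffice, whatever the data [2]. We ask how much of it survives for (QCQP).

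The bending of a path is commonly measured by its total curvature. For linear programs, Dedieu, Malajovich, and Shub [4] and De Loera, Sturmfels, and Vinzant [5] bounded it by algebraic means. Deza, Terlaky, and Zinchenko [6] found planar examples with curvature of order $m$ and conjectured that this order is never exceeded. Allamigeon, Benchimol, Gaubert, and Joswig [1] refuted the conjecture with curvature $\Omega(2^r)$ for $3r+1$ inequalities in $2r$ variables. They also obtained exponential lower bounds on the number of steps, and such bounds were proved for all self-concordant barriers in [3]. In these examples $m$ and $n$ grow together. We know of no earlier superlinear lower bound on the curvature when either one is fixed. Nie and Ranestad [12] computed the algebraic degree of the optimal solution of (QCQP), and degrees of central curves in linear, quadratic, and semidefinite programming are studied in [7]. These degrees count complex points, most of which could lie off the path.

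We prove three results.

1. For fixed $m$, the supremum of the total curvature over admissible programs is $\Theta(n^m)$. Thus the single real arc followed by the method can account for a constant fraction of the algebraic bound.
2. For fixed $n\ge2$, there are linear programs, possibly with redundant inequalities, whose total curvature is $\Omega(m^{n-1})$. The conjecture of [6] therefore fails already in three variables. Our upper bound here is $O(m^n)$, so a factor $m$ remains open. For the number of hyperplane crossings, the order $m^{n-1}$ is exact.
3. For fixed even $m$ and any prescribed neighborhood width, there are programs on which every curve that follows the path within the neighborhood crosses a hyperplane $\Omega(n^{m/2})$ times. With arcs of bounded degree, the factor $\ln(1/\varepsilon)$ of [9] is then unavoidable for values of $\ln(1/\varepsilon)$ as large as order $n^{m/2}$. We make no claim about the factor $\sqrt m$.

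Section 2 fixes the notation. The first two results are proved in § 3 and the third in § 4.

## 2. The path of centers.

Consider an admissible program with optimal value $z^*$. For $z<z^*$, the *analytic center* $\omega(z)$ of $P_z\equiv\{x\in P\mid q(x)\ge z\}$ is the maximizer of

$$
F(x,z)\equiv m\ln(q(x)-z)+\sum_{i=1}^m\ln s_i(x).
$$

As in [9], proximity to it is measured by $f(x,z)\equiv F(\omega(z),z)-F(x,z)$.

A different parameter is more convenient here. For $\mu>0$ let $x(\mu)$ maximize

$$
\Phi_\mu(x)\equiv q(x)+\mu\sum_{i=1}^m\ln s_i(x).
$$

Boundedness of $P$ makes $\nabla^2\Phi_\mu$ negative definite (see the proof of [9, Lemma 3.2]). Hence $x(\mu)$ is unique and analytic in $\mu$. Together with positive *multipliers* $\lambda_i$, it solves

$$
\nabla q(x)+\sum_{i=1}^m\lambda_i\nabla s_i(x)=0,\qquad \lambda_is_i(x)=\mu,\quad i=1,\dots,m.
\tag{2.1.1}
$$

Differentiation gives $\nabla^2\Phi_\mu\,x'(\mu)=\nabla q/\mu$, so $q(x(\mu))$ is nonincreasing. A comparison of optimality conditions shows that $x(\mu)=\omega(z)$ for $z=q(x(\mu))-m\mu$, and that each $z<z^*$ arises exactly once. Thus $x(\mu)$ and $\omega(z)$ trace the same curve, the *path of centers*. As $\mu\to\infty$, it tends to the analytic center of $P$, which maximizes $\sum_i\ln s_i$.

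If $x'(\mu)=0$ for some $\mu$, then $\nabla q$ and $\sum_i\nabla s_i/s_i$ both vanish at $x(\mu)$. The path is then a single point, and we assign it curvature zero. Otherwise its *total curvature* is the length of the spherical curve $x'(\mu)/\|x'(\mu)\|$, $0<\mu<\infty$.

We say that a function of one variable *has $N$ sign changes* if its values at some $N+1$ increasing arguments are nonzero and alternate in sign. Taking suprema over all admissible programs with $m$ constraints and $n$ variables, we write

* $\tau(m,n)$ for the supremum of the total curvature;
* $\chi(m,n)$ for the supremum of the number of sign changes of $\ell(x(\mu))$, where $\ell$ is any affine function.

The idea behind our first example is as follows. Affine functions of the center can reproduce rational functions of a multiplier, with degree as large as the number of variables in that constraint. Conversely, the multiplier of a new constraint can be made to copy the oscillations of an affine function. Both operations can be carried out while hardly disturbing the existing path. Each new constraint therefore multiplies the number of oscillations by the number of variables that come with it. Building an example by repeated folding goes back to Klee and Minty [8] and is also used in [1]; there each stage gains a factor of two.

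## 3. The curvature theorem and its proof.

**THEOREM 3.1.** (a) *If $1\le m\le n$, then*

$$
\lfloor n/m\rfloor^m\le\chi(m,n)\le(11n/m)^m,\qquad
\lfloor n/m\rfloor^m-1\le\frac{\tau(m,n)}{\pi}\le(22n/m)^m .
$$

*The lower bounds hold for programs whose feasible set is an affine image of a product of $m$ Euclidean balls.*

(b) *Let $n\ge2$ and $m\ge2n$, and put*

$$
L=\left\lfloor\frac{m-n-1}{n-1}\right\rfloor^{n-1},\qquad M=\left(\frac{11m}{n-1}\right)^{n-1}.
$$

*Then $L\le\chi(m,n)\le M$ and $L-1\le\tau(m,n)/\pi\le4mM$. The lower bounds hold for linear programs, with redundant inequalities allowed.*

We begin with three elementary facts. The first converts sign changes into curvature.

**LEMMA 3.2.** *Suppose that an affine function has $N\ge1$ sign changes along the path of an admissible program. For every $\delta>0$, some invertible linear change of variables makes the total curvature at least $(N-1)\pi-\delta$.*

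*Proof.* Scale the function so that its gradient $v$ is a unit vector. By the mean value theorem, $v^Tx'(\mu)$ is nonzero and alternates in sign at $N$ increasing values of $\mu$. The change of variables $x\mapsto(I+Rvv^T)x$, $R>0$, maps the path onto the path of the transformed program. As $R\to\infty$, the unit tangents at these $N$ parameters tend alternately to $v$ and $-v$. The total curvature is at least the sum of the $N-1$ angles between consecutive tangents. □

**LEMMA 3.3.** *Let the coefficients of the concave quadratics $q,s_1,\dots,s_m$ depend continuously on $\eta\ge0$, and fix $\mu>0$. The feasible set need not be bounded. Suppose that for $\eta=0$ the function $\Phi_\mu$ has a strictly feasible critical point $\bar x$ with nonsingular Hessian. Then for small $\eta$ it has a unique maximizer, which tends to $\bar x$ as $\eta\to0$.*

*Proof.* The implicit function theorem gives a nearby nondegenerate critical point that tends to $\bar x$. By concavity it is the unique maximizer. □

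**LEMMA 3.4.** *Let $g$ be continuous, and suppose that its values at $\mu_0<\dots<\mu_N$ lie alternately above and below a closed interval $I$. If $p$ is a polynomial of degree $d$ with $d$ distinct roots in $I$, then $p\circ g$ has $dN$ sign changes.*

*Proof.* Choose one number between each two consecutive roots. On $[\mu_{i-1},\mu_i]$, take the first argument at which $g$ attains each of these $d-1$ numbers. The numbers are reached in monotone order. With the two endpoints, this gives $d+1$ arguments at which $p\circ g$ alternates in sign. Now join the $N$ intervals. □

The next lemma is the main step. It spends one constraint and $d$ variables to gain a factor $d$.

**LEMMA 3.5.** *Suppose that an affine function $\ell$ has $N\ge1$ sign changes along the path of an admissible program with feasible set $P$, and let $d\ge1$. Then there is an admissible program, with one more constraint and $d$ more variables, along whose path an affine function has $dN$ sign changes. Its feasible set is the product of $P$ and an ellipsoid in $\mathbb R^d$.*

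*Proof.* Let $\ell(x(\mu))$ alternate in sign at $\mu_0<\dots<\mu_N$. Scale $\ell$ so that $|\ell(x(\mu_i))|>\mu_N$ for all $i$.

*Step 1: an oscillating multiplier.* Add a variable $u$ and the constraint $u\ge0$, and replace the objective by

$$
q_\gamma(x,u)=q(x)-u-\frac\gamma2\,(u+\ell(x))^2,\qquad\gamma\ge0 .
$$

The function to be maximized at parameter $\mu$ becomes

$$
\Phi_\mu(x)+(\mu\ln u-u)-\frac\gamma2(u+\ell(x))^2 .
$$

It has compact superlevel sets and a negative definite Hessian. Its maximizer $(x_\gamma(\mu),u_\gamma(\mu))$ therefore exists and is continuous in $\mu$. Stationarity in $u$ shows that the multiplier of the new constraint is

$$
\lambda(\mu)\equiv\frac{\mu}{u_\gamma(\mu)}=1+\gamma\bigl(u_\gamma(\mu)+\ell(x_\gamma(\mu))\bigr).
\tag{3.5.1}
$$

For $\gamma=0$ the maximizer is $(x(\mu),\mu)$, and $\mu_i+\ell(x(\mu_i))$ has the sign of $\ell(x(\mu_i))$. By Lemma 3.3 we may fix $\gamma>0$ so small that the numbers $\lambda(\mu_i)-1$ are nonzero and alternate in sign.

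Take $0<\delta<\min_i|\lambda(\mu_i)-1|$ and a polynomial $p$ of degree $d$ with $d$ distinct roots in $[1-\delta,1+\delta]$. By Lemma 3.4, $p(\lambda(\mu))$ alternates in sign at some parameters $\nu_0<\dots<\nu_{dN}$. Expand in partial fractions:

$$
\frac{p(\lambda)}{\prod_{j=1}^{d-1}(\lambda+j)}=\alpha+\beta\lambda+\sum_{j=1}^{d-1}\frac{r_j}{\lambda+j}.
\tag{3.5.2}
$$

*Step 2: reproducing (3.5.2) by an affine function.* Add variables $w_1,\dots,w_{d-1}$. Keep the original $m$ constraints, and take as objective and last constraint

$$
q_\gamma(x,u)+\sum_{j=1}^{d-1}\Bigl(\eta w_j-\frac j2w_j^2\Bigr),\qquad
s_{m+1}\equiv u-\eta u^2-\frac12\|w\|^2\ge0 .
$$

For $\eta>0$ the last constraint defines an ellipsoid in the variables $(u,w)$, and the program is admissible.

For $\eta=0$, the point $(x_\gamma(\mu),u_\gamma(\mu),0)$ is a critical point at parameter $\mu$. It is nondegenerate, because the Hessian is block diagonal, consisting of the Hessian of Step 1 and the entries $-(j+\lambda(\mu))$. By Lemma 3.3, the center at each $\mu=\nu_k$ tends to this point as $\eta\to0$. In particular, its multiplier $\lambda_\eta=\mu/s_{m+1}$ tends to $\lambda(\mu)$.

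Stationarity in $w_j$ gives exactly $w_j/\eta=1/(\lambda_\eta+j)$. Consider the affine function

$$
\ell^+(x,u,w)=\alpha+\beta\bigl(1+\gamma(u+\ell(x))\bigr)+\sum_{j=1}^{d-1}\frac{r_j}{\eta}\,w_j .
$$

By (3.5.1), its value at the center with parameter $\nu_k$ tends to the value of (3.5.2) at $\lambda(\nu_k)>0$. These limits are nonzero and alternate in sign. Hence $\ell^+$ has $dN$ sign changes when $\eta$ is small. □

The roles of constraints and variables can be exchanged, and then only linear constraints are needed.

**LEMMA 3.6.** *Under the hypotheses of Lemma 3.5, one can add one variable $y$ and $d+1$ linear constraints, keeping the objective, so that the new program is admissible and $y$ has $dN$ sign changes along its path.*

*Proof.* Let $\ell(x(\mu))$ alternate in sign at $\mu_0<\dots<\mu_N$. Take $0<\delta<\min_i|\ell(x(\mu_i))|$ and a polynomial $p$ of degree $d$ with $d$ distinct roots in $[-\delta,\delta]$. For $R>2\max_P|\ell|$, define $r_0,\dots,r_d$ by

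$$
\sum_{j=0}^d\frac{r_j}{R+j+\xi}=\frac{p(\xi)}{\prod_{j=0}^d(R+j+\xi)} .
\tag{3.6.1}
$$

Add the constraints

$$
\sigma_j(x,y)\equiv R+j+\ell(x)-r_jy\ge0,\qquad j=0,\dots,d .
$$

The numbers $r_j=p(-R-j)/\prod_{i\ne j}(i-j)$ are nonzero and alternate in sign, so $y$ is bounded on the new feasible set. Moreover, $\sigma_j(x,0)\ge R/2$ for $x\in P$. The new program is therefore admissible.

Let $(x,y)$ be its center at parameter $\mu$. Stationarity in $y$ reads

$$
\sum_j r_j/\sigma_j(x,y)=0 .
\tag{3.6.2}
$$

The left side is strictly increasing in $y$. By (3.6.1), at $y=0$ it has the sign of $p(\ell(x))$. Consequently,

$$
\operatorname{sign}y=-\operatorname{sign}p(\ell(x)).
\tag{3.6.3}
$$

Equation (3.6.2) also gives $\sum_j\sigma_j(x,0)/\sigma_j(x,y)=d+1$, and hence

$$
0<\kappa\equiv\mu\sum_j\frac1{\sigma_j(x,y)}\le\frac{2\mu(d+1)}R .
$$

Stationarity in $x$ says that $x$ is the center, at parameter $\mu$, of the original program with objective $q+\kappa\ell$. By Lemma 3.3, $x\to x(\mu)$ as $R\to\infty$.

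For large $R$, the values of $\ell$ on the new path at $\mu_0,\dots,\mu_N$ thus lie alternately above and below $[-\delta,\delta]$. Lemma 3.4 and (3.6.3) complete the proof. □

For the upper bounds we follow the method of [4], which rests on two classical results.

*The two-homogeneous Bézout bound* [10]. Consider $n+m$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^m$, the $j$th having degree at most $d_j$ in $x$ and at most $e_j$ in $\lambda$. The number of isolated solutions is at most the coefficient of $a^nb^m$ in $\prod_j(d_ja+e_jb)$.

*Crofton's formula* [13]. For $n\ge2$, the length of a smooth curve $T(\mu)$ on the unit sphere of $\mathbb R^n$ is $\pi$ times the mean number of zeros of $v^TT(\mu)$, where $v$ is uniformly distributed on the sphere.

**LEMMA 3.7.** *Let $k=\min(m,n)$ and $B=\binom{m+n-1}{m}$. Then*

$$
\chi(m,n)\le2^{k-1}B,\qquad\tau(m,n)\le\pi m\,2^{k+1}B .
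$$

*Proof.* Let $E(x,\lambda)=0$ be the system of $n+m-1$ equations

$$
\nabla q(x)+\sum_i\lambda_i\nabla s_i(x)=0,\qquad\lambda_is_i(x)-\lambda_ms_m(x)=0\quad(i<m).
$$

The first $n$ have degrees at most $(1,1)$ in $(x,\lambda)$, and the others at most $(2,1)$.

At a point of the path, the Jacobian of (2.1.1) with respect to $(x,\lambda)$ is nonsingular. Indeed, the Schur complement of its block $\operatorname{diag}(s_i)$ is $\nabla^2\Phi_\mu$. Hence $(E,\lambda_ms_m)$ is a system of local holomorphic coordinates there. Near that point, the complex solutions of $E=0$ form a smooth curve with parameter $\mu=\lambda_ms_m$.

Let $\ell$ be an affine function that is not constant on the path. By analyticity, the zeros of $\ell(x(\mu))$ give distinct isolated complex solutions of $E=0$, $\ell=0$. Their number is at most the coefficient $D_1$ of $a^{n-1}b^m$ in $(a+b)^n(2a+b)^{m-1}$. Vandermonde's identity yields

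$$
D_1=\sum_j2^j\binom{m-1}j\binom n{n-1-j}\le2^{k-1}B .
$$

This proves the first bound.

Next let $J$ be the Jacobian determinant of $(E,\ell)$ with respect to $(x,\lambda)$. Each term of $J$ is a product of one partial derivative from each equation. Of these derivatives, $n$ are taken in $x$ and $m$ in $\lambda$. The degrees of $J$ in $x$ and $\lambda$ are therefore at most

$$
n+2(m-1)+1-n=2m-1\qquad\text{and}\qquad n+(m-1)-m=n-1 .
$$

On the local curve above, $J$ equals $d\ell/d\mu$ times the nonzero Jacobian determinant of $(E,\lambda_ms_m)$. Thus the zeros of $d\ell(x(\mu))/d\mu$ give isolated solutions of $E=0$, $J=0$. Their number is at most $(2m-1)D_1+(n-1)D_2$, where

$$
D_2=\sum_j2^j\binom{m-1}j\binom n{n-j}\le2^k\binom{m+n-1}n=2^k\,\frac mn\,B .
$$

The total is at most $m2^{k+1}B$.

If $n=1$ or the path is a point, its curvature is zero. Otherwise $v^Tx(\mu)$ is nonconstant for almost every $v$, and Crofton's formula applied to $T=x'/\|x'\|$ gives the second bound. □

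*Proof of Theorem 3.1.* (a) Write $n=d_1+\dots+d_m$ with every $d_i\ge\lfloor n/m\rfloor$. Begin with the program

$$
\text{maximize }\sum_{j=1}^{d_1}\Bigl(w_j-\frac j2w_j^2\Bigr)\quad\text{subject to}\quad1-\frac12\|w\|^2\ge0 .
$$

On its path, $w_j=1/(\lambda+j)$, where the multiplier $\lambda$ is continuous in $\mu$. It is nonconstant because $\lambda\ge\mu$. By partial fractions, affine functions of $w$ produce every function $p(\lambda)/\prod_j(\lambda+j)$ with $\deg p\le d_1$. Lemma 3.4 with $N=1$ gives one with $d_1$ sign changes.

Now apply Lemma 3.5 with $d=d_2,\dots,d_m$. This yields $d_1\cdots d_m\ge\lfloor n/m\rfloor^m$ sign changes over a product of $m$ ellipsoids. Lemma 3.2 gives the lower bound on $\tau$. The upper bounds follow from Lemma 3.7, since $B\le(2en/m)^m$, $2m\le2^m$, and $4e<11$.

(b) Write $m-n-1=d_2+\dots+d_n$ with every $d_i\ge\lfloor(m-n-1)/(n-1)\rfloor\ge1$. Begin with the problem of maximizing $x_1$ subject to $-1\le x_1\le1$, along whose path some affine function has one sign change.

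Apply Lemma 3.6 with $d=d_2,\dots,d_n$. The result is a linear program with $n$ variables, $2+\sum_i(d_i+1)=m$ inequalities, and at least $L$ sign changes. Lemma 3.2 again gives the lower bound on $\tau$. The upper bounds follow from Lemma 3.7 and

$$
B=\binom{m+n-1}{n-1}\le\left(\frac{2em}{n-1}\right)^{n-1}.\qquad\square
$$

For instance, 16 linear inequalities in three variables give 36 sign changes and total curvature above $34\pi$. This exceeds the conjectured value $2\pi m$ recorded in [5].

Redundancy in part (b) can be removed at the cost of two variables and two inequalities. Take a strictly feasible point $x^\circ$ and distinct unit vectors $e_1,\dots,e_m\in\mathbb R^2$ with positive entries. Add variables $w_1,w_2\ge0$, subtract $w_1+w_2$ from the objective, and replace $s_i(x)$ by $s_i(x)-\eta s_i(x^\circ)e_i^Tw$. For small $\eta>0$ the program is admissible, and Lemma 3.3 preserves the sign changes. Only the $i$th constraint is active at $(x^\circ,e_i/\eta)$, so it defines a facet. The same is true of $w_1\ge0$ and $w_2\ge0$ at suitable points near $(x^\circ,0)$.

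## 4. Following the path with long steps.

The oscillations constructed in § 3 may be so small that an algorithm working in a neighborhood of the path can ignore them. We now give oscillations that cannot be ignored, at the price of halving the exponent.

For $0<\theta\le1$ define

$$
\mathcal N(\theta)\equiv\{x\in P\mid s_i(x)\ge\theta s_i(y)\text{ for all }i\text{ and all }y\in P\text{ with }q(y)\ge q(x)\}.
$$

We call $z^*-q(x)$ the *gap* of $x$.

**THEOREM 4.1.** *Let $r,d\ge1$ be integers and let $0<\theta\le1$. Put*

$$
m=2r,\qquad n=r(d+1)+1,\qquad\varepsilon=(\theta/65)^{2(2d)^r}.
$$

*There is an admissible program of this size, with diagonal Hessians, that has the following properties.*

(i) *The gap is less than 8 on $P$ and greater than 1 at the analytic center of $P$.*

(ii) *One affine function has $d^r$ sign changes along every continuous curve in $\mathcal N(\theta)$ that starts with gap at least 1 and ends with gap at most $\varepsilon$.*

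(iii) *If such a curve consists of $T$ arcs, each parametrized by polynomials of degree at most $D$, then*

$$
T>\frac{d^r}{D+1}=\frac{\ln(1/\varepsilon)}{2^{r+1}(D+1)\ln(65/\theta)} .
$$

The next lemma shows that $\mathcal N(\theta)$ is wide enough to cover the method of centers.

**LEMMA 4.2.** (a) *If $x\in\operatorname{int}P_z$ and $f(x,z)\le K$, then $x\in\mathcal N(\theta)$ for $\theta=e^{-K-1}/(2m)$.*

(b) *If $G$ is a $\nu$-self-concordant barrier for $P$ and $x$ maximizes $q-\mu G$ for some $\mu>0$, then $x\in\mathcal N(\theta)$ for $\theta=(1+\sqrt\nu)^{-2}$.*

*Proof.* (a) Let $g_1,\dots,g_{2m}$ consist of $s_1,\dots,s_m$ and $m$ copies of $q-z$, and write $\omega=\omega(z)$. As in the proof of [9, Lemma 3.6], concavity and $\nabla F(\omega,z)=0$ give

$$
\sum_jg_j(y)/g_j(\omega)\le2m\qquad\text{for all }y\in P_z .
$$

In particular, $s_i(y)\le2m\,s_i(\omega)$ on $P_z$.

The $2m$ ratios $g_j(x)/g_j(\omega)$ have product at least $e^{-K}$. By the arithmetic-geometric mean inequality, any $2m-1$ of them have product at most $(2m/(2m-1))^{2m-1}\le e$. Hence $s_i(x)\ge e^{-K-1}s_i(\omega)$. Every $y\in P$ with $q(y)\ge q(x)$ lies in $P_z$, and the assertion follows.

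(b) Let $y\in P$ and $q(y)\ge q(x)$. By concavity, $\nabla G(x)^T(y-x)=\nabla q(x)^T(y-x)/\mu\ge0$. By [11, Theorem 4.2.5], this inequality implies that $y-x$ has length at most $\nu+2\sqrt\nu$ in the norm defined by $\nabla^2G(x)$. The closed unit ball about $x$ in that norm lies in $P$ [11, Theorem 4.1.5]. Thus

$$
y'=x-\frac{y-x}{\nu+2\sqrt\nu}\in P .
$$

Since $x=\theta y+(1-\theta)y'$, concavity gives $s_i(x)\ge\theta s_i(y)$. □

The construction below adapts the folding of orders of magnitude in [1], whose independence of the barrier was recognized in [3]. The new feature is that two quadratic constraints can carry any number of folds at once.

*Proof of Theorem 4.1.* Define

$$
h_k=\tfrac12(2d)^{r-k}\ln(65/\theta)\quad(0\le k\le r),\qquad c_{kj}=-h_{k-1}+4jh_k\quad(1\le k\le r,\ 0\le j\le d).
$$

The nodes $c_{k0},\dots,c_{kd}$ divide $[-h_{k-1},h_{k-1}]$ into $d$ equal parts, and $\varepsilon=e^{-4h_0}$. The variables are $\xi$ and the $r(d+1)$ numbers $w_{kj}$. Put

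$$
a_k=\sum_{j\text{ even}}w_{kj},\qquad b_k=\sum_{j\text{ odd}}w_{kj},\qquad U_k=\sum_je^{c_{kj}}w_{kj}^2,\qquad V_k=\sum_je^{-c_{kj}}w_{kj}^2 .
$$

The program is

$$
\begin{array}{ll}
\text{maximize}&q=-(\xi-1)^2-e^{-2h_0}U_1\\[2pt]
\text{subject to}&\xi^2+V_1\le2,\\
&U_{k+1}\le a_k,\quad V_{k+1}\le b_k,\qquad k=1,\dots,r-1,\\
&a_r+b_r\ge0 .
\end{array}
\tag{4.1.1}
$$

It has $2r$ constraints. The first bounds $\xi$ and the first block of variables, and each block bounds the next. A strictly feasible point is obtained by taking $\xi=0$ and all $w_{kj}$ equal to a small positive number. The optimal value is 0, attained at $\xi=1$, $w=0$.

*Proof of* (i). Since $U_1\le e^{2h_0}V_1$, the gap on $P$ is at most $(1+\sqrt2)^2+2<8$. At the analytic center of $P$, symmetry gives $\xi=0$, and strict feasibility gives $U_1>0$. The gap there exceeds 1.

*Proof of* (ii). For $t\in[-h_0,h_0]$, set $A_0=e^{2t}$ and $B_0=1$, and define recursively

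$$
W_{kj}=\min\{A_{k-1}e^{-c_{kj}},\,B_{k-1}e^{c_{kj}}\}^{1/2},\qquad A_k=\max_{j\text{ even}}W_{kj},\qquad B_k=\max_{j\text{ odd}}W_{kj}.
$$

Let $t_k=\frac12\ln(A_k/B_k)$, so that $t_0=t$. Then

$$
W_{kj}=(A_{k-1}B_{k-1})^{1/4}\,e^{-|t_{k-1}-c_{kj}|/2},
\tag{4.1.2}
$$

and therefore

$$
t_k=\frac14\Bigl(\min_{j\text{ odd}}|t_{k-1}-c_{kj}|-\min_{j\text{ even}}|t_{k-1}-c_{kj}|\Bigr).
$$

As a function of $t_{k-1}\in[-h_{k-1},h_{k-1}]$, the number $t_k$ equals $(-1)^jh_k$ at $c_{kj}$ and is linear between nodes. By induction, $t_r$ takes the values $\pm h_r$ alternately at $d^r+1$ increasing values of $t$.

Nodes of equal parity are $8h_k$ apart. By (4.1.2), on each side of $t_{k-1}$ the corresponding $W_{kj}$ decrease geometrically with ratio $e^{-4h_k}\le\frac12$. Hence

$$
\sum_{j\text{ even}}W_{kj}\le4A_k,\qquad\sum_{j\text{ odd}}W_{kj}\le4B_k .
\tag{4.1.3}
$$

Now let $x\in\mathcal N(\theta)$ have gap $e^{2t-2h_0}$. At $x$ we have $U_1\le A_0$ and $V_1\le2B_0$. Suppose that $U_k\le16A_{k-1}$ and $V_k\le16B_{k-1}$. Then $|w_{kj}|\le4W_{kj}$ for every $j$, and (4.1.3) gives

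$$
|a_k(x)|\le16A_k,\qquad|b_k(x)|\le16B_k .
\tag{4.1.4}
$$

If $k<r$, the constraints then give $U_{k+1}\le16A_k$ and $V_{k+1}\le16B_k$. Thus (4.1.4) holds for all $k$.

Next we construct a comparison point $y$ with $\xi=1$. In block $k$, choose one even index attaining $A_k$ and one odd index attaining $B_k$. Put $w_{kj}=W_{kj}/2$ at these two indices and $w_{kj}=0$ elsewhere. At $y$,

$$
a_k=A_k/2,\qquad b_k=B_k/2,\qquad U_k\le A_{k-1}/2,\qquad V_k\le B_{k-1}/2 .
$$

It follows that $y\in P$ and $q(y)\ge q(x)$. The definition of $\mathcal N(\theta)$, applied to the last constraint, yields

$$
a_r(x)+b_r(x)\ge\theta(A_r+B_r)/2 .
\tag{4.1.5}
$$

If $t_r=h_r$, then $\theta A_r=65B_r$. Inequalities (4.1.4) and (4.1.5) give

$$
a_r(x)-b_r(x)\ge\tfrac{65}2B_r-32B_r>0 .
$$

If $t_r=-h_r$, the same argument gives $a_r(x)-b_r(x)<0$.

We have found $d^r+1$ gap values in $[\varepsilon,1]$ at which the sign of $a_r-b_r$ on $\mathcal N(\theta)$ is prescribed, and these signs alternate. A curve as in (ii) first attains these gap values in decreasing order. This proves (ii).

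*Proof of* (iii). On one arc, $a_r-b_r$ is a polynomial of degree at most $D$ in the parameter. The arc can therefore contain at most $D+1$ of the $d^r+1$ successive points just found. Hence $T(D+1)\ge d^r+1$. The equality in (iii) follows from the definition of $\varepsilon$. □

Consecutive iterates of the algorithm in [9] both satisfy $f(\cdot,z^k)\le.003$. By convexity, so does the segment joining them. Lemma 4.2(a) and Theorem 4.1 therefore apply to that algorithm when it is started near the analytic center of $P$. They apply equally if $.003$ is replaced by any constant $K$, and the Newton steps by arbitrary polynomial arcs of degree at most $D$ within the enlarged neighborhood. For fixed even $m$ and fixed $K$ and $D$, every such method needs

$$
\Omega(n^{m/2})=\Omega(\ln(1/\varepsilon))
$$

steps on (4.1.1), which is the order achieved in [9] with short steps. By Lemma 4.2(b), the crossings also occur on the central path of every $\nu$-self-concordant barrier with $(1+\sqrt\nu)^2\le1/\theta$.

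As in [1] and [3], the example uses large coefficients, here as large as $\varepsilon^{-1/4}$. We do not know whether the exponent $m/2$ in Theorem 4.1 can be raised. For the number of sign changes, Theorem 3.1 shows that it cannot exceed $m$ once the neighborhood contains the path.
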